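\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\data}{\mathrm{data}}

\title{Competing causes, fine time grids and logarithmic rates in subdistribution beta-Stacy regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of the subdistribution beta-Stacy regression model of Arf\`e, Peluso and Muliere, with their precision weights, multinomial-Weibull centering and normal and gamma hyperpriors. A sample of $n$ patients is followed over a fixed period, which a positive fraction survives, and times are recorded on a grid of mesh $1/N$. We show that i) the posterior mean converges at rate $n^{-1/2}$ if there is one cause of failure or if $N=O(\sqrt n)$; ii) with two causes and $N\asymp n^{\beta}$, $1/2<\beta<1$, its worst-case risk is $n^{\beta-1+o(1)}$; and iii) if $N\ge n$, its error is $(\log n)^{-2+o(1)}$ for an explicit pair of piecewise constant hazards, and credible intervals for the survival probability have limiting coverage zero. These results hold for every reinforcement parameter $m\geq1$ growing at most polynomially in $n$. Additionally, for fixed $m$ and $N\ge n^2$, every rate $n^{-\alpha}$ with $0<\alpha<1/2$ occurs for analytic hazards and a suitably spaced three-level covariate.
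\end{abstract}

\section{Introduction}

When patients may fail from several causes, their prognosis is usually summarized by the cumulative incidence, or subdistribution, function. Within the follow-up period the estimator of \citet{AJ} recovers this function at rate $n^{-1/2}$, whether times are recorded in months, days or hours. Beyond that period it gives no answer. A Bayesian nonparametric prior centered on a parametric model can supply an extrapolation, and one hopes that it does so at no cost where data are plentiful.

Much of the large-sample literature supports this hope. For neutral-to-the-right priors, which include those of \citet{Hjort} and \citet{WM}, \citet{KL01,KL04} gave conditions for consistency and for the Bernstein--von Mises theorem. \citet{DH} proved such a theorem for a semiparametric competing risks model. \citet{BG} allowed the hyperparameters to be random and to depend on $n$, under growth conditions. In the opposite direction, \citet{KL04} constructed, for each $0<\alpha\le1/2$, a neutral-to-the-right prior whose posterior converges at rate $n^{-\alpha}$. For mixtures of Dirichlet processes it is known that an unbounded precision can even cause inconsistency \citep{FD,Linero}. In Linero's example the precision is a free hyperparameter, and the absence of ties drives it to infinity.

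\citet{APM} introduced the subdistribution beta-Stacy process and built a regression model on it. The process is centered on a parametric model in the mixture form of \citet{LD}, whose parameter receives a hyperprior. Extending a proposal of \citet{RM}, the precision at each time is inversely proportional to the centering density. It is also divided by a reinforcement parameter $m$, which the analyst increases to obtain more flexibility. Their simulations indicate that the model adapts to a misspecified centering family as $n$ or $m$ grows, but they give no asymptotic result.

Here we determine how far that observation can be turned into a theorem, for the multinomial-Weibull specification of their melanoma analysis. Suppose that times are recorded with mesh $1/N$ and that a positive fraction of the patients is observed to survive the follow-up period. With $k$ causes, the posterior mean is then within $O(\{(k-1)N+\log n\}/n)$ of the Aalen--Johansen estimator (Theorem \ref{thm:upper}). Our main result is that, for $k=2$, the exponent of this bound cannot be improved when $\sqrt n\le N\le n$ (Theorem \ref{thm:main} and Corollary \ref{cor:risk}). Recording times more accurately can therefore make the estimates worse. For instance, let one cause have hazard $1$ throughout, and let the other have hazard $1$ in the first half of follow-up and $0$ afterwards, as in a simple model of treatment-related mortality. For all $N\ge n$ the error is then $(\log n)^{-2+o(1)}$, and this is equally true for $m=1$ and for $m=n^{100}$. With a covariate, arbitrarily slow polynomial rates occur even for analytic hazards (Theorem \ref{thm:smooth}).

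Unlike the priors of \citet{KL04}, the prior considered here was proposed for use in practice, and its rate is slower than every power of $n$. The mechanism also differs from that in Linero's example, since with one cause the model has the optimal rate on every grid, with or without ties. We show that the hyperparameter is learned essentially through a logistic regression of the cause on the time of failure. If the causes are quasi-separated in the sense of \citet{AA}, this regression can push the hyperparameter to infinity, and the precision follows it. To our knowledge this effect of a competing cause has not been described before.

A remark on the time scale is in order. \citet{APM} regard the grid as fixed, and for a fixed grid our upper bound shows that their model is asymptotically efficient. We let $N$ depend on $n$ in order to describe studies in which the grid is fine relative to the sample size. Their melanoma data, with 205 patients followed for up to 5,565 days, are of this kind.

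\section{The subdistribution beta-Stacy regression model}\label{sec:model}

Each patient has a failure time $X>0$ and a cause $D\in\{1,\ldots,k\}$. For an integer $N\geq1$, let $\tau_t=t/N$ and $I_t=(\tau_{t-1},\tau_t]$. Only the index $t$ of the cell containing $X$ is recorded. Follow-up ends at time $2$, that is, with cell $2N$. The $n$ patients are divided into $L$ strata according to the value of a covariate vector $w$, whose first component is $1$. The number $L$ and the $L$ values of $w$ are fixed. Most quantities below depend on the stratum, but we write the index $l$ only when it is needed.

Let $\theta=(b_1,\ldots,b_{k-1},v_1,\ldots,v_k,u_1,\ldots,u_k)$ and $b_k=0$. Put
\[
\pi_c=\frac{e^{w'b_c}}{\sum_d e^{w'b_d}},\qquad \lambda_c=e^{w'v_c},\qquad h_c(y)=\lambda_cu_cy^{u_c-1},\qquad f_c(y)=\pi_ch_c(y)e^{-\lambda_cy^{u_c}}.
\]
The centering model has subdensities $f_c$ and survival function $S_0(y)=\sum_c\pi_ce^{-\lambda_cy^{u_c}}$. Its hazard $h_0=\sum_cf_c/S_0$ is at every time a convex combination of $h_1,\ldots,h_k$. Write $q_{t,c}=\int_{I_t}f_c$ and $p_{t,c}=q_{t,c}/\sum_dq_{t,d}$.

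\begin{definition}[\citealp{APM}, Sections 2, 6 and 7.2]\label{def:model}
The components of $\theta$ are independent. Those of $b_1,\ldots,b_{k-1}$ and $v_1,\ldots,v_k$ are normal and the $u_c$ are gamma, with arbitrary fixed hyperparameters. The precision weights are $\omega_t=1/(mN\sum_cq_{t,c})$. Given $\theta$, independently over cells and strata,
\[
(W_{t,0},\ldots,W_{t,k})\sim\mathrm{Dirichlet}\big(\omega_tS_0(\tau_t),\,\omega_tq_{t,1},\ldots,\omega_tq_{t,k}\big).
\]
The survival and subdistribution functions of a stratum are
\[
S(t)=\prod_{j\le t}W_{j,0},\qquad F(t,c)=\sum_{j\le t}S(j-1)W_{j,c}.
\]
\end{definition}

We always assume $m\ge1$. Put $a=1/(mN)$ and $\bar h_t=N\int_{I_t}h_0$. The Dirichlet parameters are then $(\gamma_t,ap_{t,1},\ldots,ap_{t,k})$, where $\gamma_t=a/(e^{\bar h_t/N}-1)$. In particular
\begin{equation}\label{eq:gamma}
\gamma_t\le\frac1{m\bar h_t},\qquad\text{and}\qquad \gamma_t\ge\frac1{2m\bar h_t}\quad\text{if }\bar h_t\le1 .
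\end{equation}

Let $d_{t,c}$ be the number of failures from cause $c$ observed in cell $t$, let $d_t=\sum_cd_{t,c}$, and let $r_t$ be the number of patients known to survive cell $t$. Under ignorable right censoring the likelihood of a stratum is $\prod_{t\le2N}W_{t,0}^{r_t}\prod_cW_{t,c}^{d_{t,c}}$. Given $\theta$ and the data, the vectors $W_t$ are therefore independent and Dirichlet with parameters
\begin{equation}\label{eq:conj}
(\gamma_t+r_t,\ ap_{t,1}+d_{t,1},\ \ldots,\ ap_{t,k}+d_{t,k}).
\end{equation}

We write $F^\theta,S^\theta$ for the posterior means given $\theta$, and $F^*,S^*$ for the overall posterior means. The Aalen--Johansen and Kaplan--Meier estimators are $\widehat F,\widehat S$, and the true functions on the grid are $F^\dagger,S^\dagger$. The norm is $\|F\|=\max_{t\le2N,\,c}|F(t,c)|$. The constant $C$, and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$, $N$, $\theta$ or the data. Except in Section \ref{sec:smooth}, they do not depend on $m$ either. ``With high probability'' means with sampling probability tending to one.

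\section{Posterior distributions and a general upper bound}\label{sec:post}

In this section the data are arbitrary, except that $n\geq2$ and, for a fixed $c_*>0$,
\begin{equation}\label{eq:risk}
r_{2N}\ge c_*n\quad\text{in every stratum.}
\end{equation}
For each stratum define the nonnegative quantities
\[
K=-\sum_{(t,c):\,d_{t,c}>0}\log p_{t,c},\qquad H=-\log S_0(2),\qquad R=\sum_{t\le2N}\sum_{i=0}^{d_t-1}\log\Big(1+\frac{\gamma_t}{a+r_t+i}\Big),
\]
and let $Q(\theta)=\sum_l(K_l+H_l+R_l)$. The term $K$ measures how well the centering model predicts the cause from the time. The term $H$ penalizes large centering hazards, and $R$ penalizes small ones.

\begin{lemma}\label{lem:post}
Under \eqref{eq:risk}, the marginal likelihood of $\theta$ is proportional to $\exp\{-Q(\theta)+O(\log n)\}$. Consequently, if $Q\le Q_0$ on a set of prior probability at least $e^{-Q_1}$, then
\[
P(Q>Q_0+Q_1+C\log n\mid\data)\le1/n .
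\]
\end{lemma}

\begin{proof}
Omit the index $t$ and write $(x)_j=x(x+1)\cdots(x+j-1)$. A cell contributes the factor $(\gamma)_r\prod_c(ap_c)_{d_c}/(a+\gamma)_{r+d}$. Up to a factor free of $\theta$, this equals
\[
\Big[\prod_{c:\,d_c>0}p_c\Big]\,\frac{\gamma}{a+\gamma}\,\prod_{i=0}^{d-1}\Big(1+\frac{\gamma}{a+r+i}\Big)^{-1}\times\prod_{i=1}^{r-1}\Big(1+\frac a{\gamma+i}\Big)^{-1}\prod_c\prod_{i=1}^{d_c-1}\Big(1+\frac{ap_c}i\Big).
\]
Since $\gamma_t/(a+\gamma_t)=S_0(\tau_t)/S_0(\tau_{t-1})$, the terms before the multiplication sign give $e^{-K-H-R}$ when multiplied over the cells. The logarithm of the remaining terms is at most $a(1+\log n)$ in absolute value, and $2Na\le2$. This proves the first claim. The second follows by restricting the denominator of Bayes' formula to the given set.
\end{proof}

That $K$ involves only the distinct observations is a familiar feature of mixtures of Dirichlet processes \citep{Antoniak}. The next lemma shows that the bias is governed by
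\[
B_t=\frac1n\sum_{j\le t}d_j\min(1,\gamma_j/n),\qquad B=B_{2N}.
\]

\begin{lemma}\label{lem:bias}
Under \eqref{eq:risk}, for every $\theta$ and $t\le2N$:
\begin{enumerate}
\item[i)] $B\lesssim R/n$;
\item[ii)] $\|F^\theta-\widehat F\|\lesssim B+1/n$;
\item[iii)] $S^\theta(t)-\widehat S(t)\ge B_t/C-C/n$;
\item[iv)] $E[\,\|F-F^\theta\|\mid\theta,\data]\lesssim n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point i) holds because $\log\{1+\gamma/(a+n)\}\gtrsim\min(1,\gamma/n)$.

Let $Y_j=r_j+d_j$, so that $Y_j\asymp n$. The functions $\widehat F$ and $F^\theta$ are obtained from the formulas of Definition \ref{def:model} by replacing $W_{j,c}$, $c\geq1$, with $\widehat W_{j,c}=d_{j,c}/Y_j$ and with $W^\theta_{j,c}=(ap_{j,c}+d_{j,c})/(a+\gamma_j+Y_j)$ respectively. We have
\begin{equation}\label{eq:diff}
\widehat W_{j,c}-W^\theta_{j,c}=\frac{d_{j,c}}{Y_j}\cdot\frac{a+\gamma_j}{a+\gamma_j+Y_j}-\frac{ap_{j,c}}{a+\gamma_j+Y_j}.
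\end{equation}
Summed over $c$ and $j\le t$, the first terms lie between $B_t/C$ and $C(B_t+1/n)$, and the second terms are $O(1/n)$. Coupling the two distributions cell by cell gives $\|F^\theta-\widehat F\|\le\sum_{j\le 2N}\sum_{c\geq1}|\widehat W_{j,c}-W^\theta_{j,c}|$, which proves ii).

For iii), use the identity
\[
S^\theta(t)-\widehat S(t)=\sum_{j\le t}\Big\{\prod_{i<j}W^\theta_{i,0}\prod_{j<i\le t}\widehat W_{i,0}\Big\}\sum_{c\ge1}(\widehat W_{j,c}-W^\theta_{j,c}).
\]
Both $W^\theta_{i,0}$ and $\widehat W_{i,0}$ are at least $\exp\{-(a+d_i)/r_i\}$. The terms in braces therefore lie in $[1/C,1]$, and \eqref{eq:diff} gives iii).

For iv), condition on $\theta$ and the data. By \eqref{eq:conj}, $S(t)/S^\theta(t)$ is a martingale with mean one and second moment at most $\prod_j\{1+(a+d_j)/r_j^2\}=1+O(1/n)$. Moreover,
\[
F(t,c)-F^\theta(t,c)=\sum_{j\le t}S(j-1)(W_{j,c}-W^\theta_{j,c})+\sum_{j\le t}\{S(j-1)-S^\theta(j-1)\}W^\theta_{j,c}.
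\]
The first sum is a martingale with variance at most $\sum_jW^\theta_{j,c}/Y_j\lesssim1/n$. The second is at most $\max_{j\le 2N}|S(j)/S^\theta(j)-1|$ in absolute value. Doob's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $N\geq1$, all $m\ge1$ and all data satisfying \eqref{eq:risk}, in every stratum,
\[
\|F^*-\widehat F\|\lesssim\frac{(k-1)N+\log n}n,\qquad E[\,\|F-\widehat F\|\mid\data]\lesssim\frac1{\sqrt n}+\frac{(k-1)N}n .
\]
\end{theorem}

\begin{proof}
Consider the set on which all $u_c\in[1/2,1]$ and all other components of $\theta$ lie in $[-1,1]$. It has a fixed positive prior probability. On this set $h_0\gtrsim1$ on $(0,2]$, so that $\gamma_t\lesssim1$ and $R\lesssim1$. Also $H\lesssim1$. Since $1\lesssim f_c(y)\lesssim y^{-1/2}$, we have $p_{t,c}\gtrsim\tau_t^{1/2}$ and hence $K\lesssim\sum_{t\le2N}(1+|\log\tau_t|)\lesssim N$. If $k=1$ then $K=0$.

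By Lemma \ref{lem:post}, $R\le Q\lesssim(k-1)N+\log n$ with posterior probability at least $1-1/n$. Points i), ii) and iv) of Lemma \ref{lem:bias} now give both bounds.
\end{proof}

\section{The likelihood of the causes}\label{sec:causes}

From now on $k=2$ and $N\ge\sqrt n$, unless otherwise stated. The stratum sizes are nonrandom with $n_l\asymp n$. Patients are independent, identically distributed within strata, and censored only at time $2$. The true distribution has bounded subdensities $f_1^\dagger,f_2^\dagger$ on $(0,2]$ and $P(X>2)>0$. For a suitable $c_*$, condition \eqref{eq:risk} then holds with high probability. Put
\[
s=\min(n,N),\qquad M=\log^2n,\qquad\phi(z)=\log(1+e^z).
\]

On the logarithmic time scale, the centering log-odds of the two causes are
\begin{equation}\label{eq:eta}
\eta(x)=\log\frac{f_1(e^x)}{f_2(e^x)}=\log\frac{\pi_1\lambda_1u_1}{\pi_2\lambda_2u_2}+(u_1-u_2)x-\lambda_1e^{u_1x}+\lambda_2e^{u_2x}.
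\end{equation}
Let $\bar\eta=\max\{-M,\min(\eta,M)\}$, and let $\nu_c(y)=N\,P(d_{t,c}>0)$ for $y\in I_t$. The deterministic counterpart of $K$ is
\[
\bar K=\int_0^2\big\{\nu_1(y)\phi(-\bar\eta(\log y))+\nu_2(y)\phi(\bar\eta(\log y))\big\}\,dy .
\]

\begin{definition}
A value of $\theta$ is \emph{regular} if $1/3\le u_1/u_2\le3$ and, in every stratum, i) $\lambda_cN^{-u_c}\le1$ for $c=1,2$, ii) $\eta(\log y)\le M/2$ for all $y\in[n^{-3},2]$, and iii) $\eta(\log y)\ge-M/2$ for all such $y$ with $\nu_1(y)>0$.
\end{definition}

\begin{lemma}\label{lem:K}
With high probability, $K\ge\bar K-C\sqrt s\log^3n$ for all $\theta$, and $K\le\bar K+C\sqrt s\log^3n$ for all regular $\theta$.
\end{lemma}

\begin{proof}
Fix $c$ and let $Z_j=\sum_{t\le j}I\{d_{t,c}>0\}$, so that $EZ_{2N}\le2s$. When balls are placed independently in bins, the indicators of the occupied bins are negatively associated, and their sums obey the Chernoff bound $P(|Z-EZ|>z)\le2\exp\{-z^2/(2EZ+z)\}$ \citep{DR}. Apply it with $z=\sqrt s\log n$ at $j=2N$ and at each index where $EZ_j$ first reaches or passes an integer. Since $Z_j$ is increasing and $EZ_j$ has increments at most one, with high probability
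\begin{equation}\label{eq:Z}
\max_{j\le2N}|Z_j-EZ_j|\le\sqrt s\log n+2 .
\end{equation}

If $u_1\ge u_2$, then $e^{-u_1x}\eta'(x)$ is nonincreasing, and the other case is symmetric. Thus $\eta'$ changes sign at most once, and $\phi(\pm\bar\eta)$ has total variation at most $4M$. By Cauchy's mean value theorem, $\log(q_{t,1}/q_{t,2})=\eta(\bar x_t)$ for some $\bar x_t$ with $e^{\bar x_t}\in I_t$. Hence
\[
K=\sum_{t:\,d_{t,1}>0}\phi(-\eta(\bar x_t))+\sum_{t:\,d_{t,2}>0}\phi(\eta(\bar x_t)).
\]
Let $K'$ be the same expression with $\bar\eta$ in place of $\eta$. By summation by parts and \eqref{eq:Z}, replacing the indicators $I\{d_{t,c}>0\}$ in $K'$ by their expectations changes it by $O(M\sqrt s\log n)$, for all $\theta$ at once. Replacing the values at $\bar x_t$ by averages over the cells changes it by a further $O(M)$ and produces $\bar K$. Since $K\ge K'-n\phi(-M)\geq K'-1$ for large $n$, the first claim follows.

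With high probability no failure occurs before time $n^{-2}$. Then $e^{\bar x_t}\ge n^{-3}$ for every occupied cell $t\ge2$. If the first cell is occupied, then $\tau_1\ge n^{-2}$. For regular $\theta$ we have $q_{1,c}\asymp\tau_1f_c(\tau_1)/u_c$, so that $\eta(\bar x_1)=\eta(\log\tau_1)+O(1)$. Regularity therefore gives $\eta(\bar x_t)\ge-M$ whenever $d_{t,1}>0$, and $\eta(\bar x_t)\le M$ whenever $d_{t,2}>0$. Thus $K\le K'$, which proves the second claim.
\end{proof}

\section{A competing cause that ceases to act}\label{sec:main}

\subsection{The sampling distribution}

Let $G(y)=P(X\le y)$. We make the following assumptions.
\begin{enumerate}
\item[(A)] All strata have the same distribution, with $G(2)<1$. On $(0,2]$ its subdensities are $f_1^\dagger(y)=f(y)I\{y\le1\}$ and $f_2^\dagger(y)=f(y)$, where $f$ is bounded, positive and continuous. For some $c_0>0$ and $\sigma\in[1,2]$, $-\log G(e^{-x})\sim c_0x^\sigma$ as $x\to\infty$.
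\item[(B)] For some fixed $A\geq 0$, $1\le m\le n^A$. Moreover $N\ge\sqrt n$ if $\sigma>1$, and $N\ge n$ if $\sigma=1$.
\end{enumerate}

\begin{remark}\label{rem:ex}
Let the cause-specific hazards be $h(y)I\{y\le1\}$ and $h(y)$. Assumption (A) holds with $\sigma=1$ if $h\equiv1$, and with $\sigma=2$ if $h$ is the standard log-normal hazard. In both cases $P(X>2)>1/100$.
\end{remark}

Define
\[
\rho_n=\frac{\min(n,N)}{n\log^2n},\qquad x_n=\Big(\frac{\log(1/\rho_n)}{c_0}\Big)^{1/\sigma},\qquad U=\frac{\log(nsm)}{x_n}.
\]
By (B), both $x_n$ and $U$ tend to infinity and are $o(\log n)$. Also
\begin{equation}\label{eq:sU}
s/U\asymp n\rho_nx_n\log n,\qquad \sqrt s\log^3n=o(s/U).
\end{equation}

The plan of the proof is as follows. The true log-odds jump from $0$ to $-\infty$ at time $1$. The functions \eqref{eq:eta} can imitate this jump only if both Weibull shapes are large, and we show that the posterior raises them to at least $(1-o(1))U$. The centering hazard before time $e^{-x_n}$ is then so small that $\gamma_t$ is at least of order $n$. The posterior therefore discounts the earliest failures, which form a fraction $\rho_n^{1+o(1)}$ of the sample.

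Since $1$ is a grid point, $\nu_1=\nu I\{y\le1\}$ and $\nu_2=\nu$, where $\nu(y)=N\{1-(1-\int_{I_t}f)^{n_l}\}$ for $y\in I_t$. The map $q\mapsto1-(1-q)^{n_l}$ is increasing, concave and of order $\min(1,nq)$. It follows that
\begin{equation}\label{eq:nu}
\nu\lesssim s,\qquad\nu\asymp s\ \text{ on compact subsets of }(0,2],\qquad\nu(y_n)/\nu(1)\to1\ \text{ if }y_n\to1 .
\end{equation}
Let $\psi(z)=\phi(z)+\phi(-z)-2\log2=2\log\cosh(z/2)$. Then $\bar K=K^\circ+\Ex$, where $K^\circ=2\log2\int_0^1\nu$ does not depend on $\theta$ and
\[
\Ex(\theta)=\int_0^1\nu(y)\psi(\bar\eta(\log y))\,dy+\int_1^2\nu(y)\phi(\bar\eta(\log y))\,dy\ \ge0 .
\]

\subsection{The cost of imitating a jump}

For a continuous function $g$ on the real line, put
\[
\Phi(g)=\int_{-\infty}^0\psi(g(z))\,dz+\int_0^\infty\phi(g(z))\,dz,\qquad\kappa=\inf_{\alpha_0,\alpha_1\in\mathbb R}\Phi\big((\alpha_0+\alpha_1z)e^z\big).
\]
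The choice $g=-e^z$ shows that $\kappa<\infty$. The integral $\int_{-1}^0\psi((\alpha_0+\alpha_1z)e^z)\,dz$ is convex in $(\alpha_0,\alpha_1)$ and vanishes only at the origin. It can therefore be small only near the origin, where $\int_0^1\phi(g)$ is close to $\log2$. Hence $\kappa>0$.

The next two lemmas give a lower and an upper bound with the same constant $\kappa$. Its value will not be needed.

\begin{lemma}\label{lem:lower}
Assume (A) and (B). Fix a stratum and let $\theta_n$ be any sequence of parameters.
\begin{enumerate}
\item[i)] If $\Ex(\theta_n)=o(s)$, then for large $n$ we have $|u_1-u_2|\le2$, and there is $y_*\in[e^{-4},e^{-1}]$ with $|h_1(y_*)-h_2(y_*)|\le3e^4$.
\item[ii)] If $\max(u_1,u_2)\le V_n$ and $V_n\to\infty$, then $\liminf V_n\Ex(\theta_n)/\nu(1)\ge\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) By \eqref{eq:nu}, $\eta\to0$ in measure on $[-8,-1]$. For large $n$, each of the intervals $[-8,-7]$, $[-6,-5]$, $[-4,-3]$ and $[-2,-1]$ contains a point where $|\eta|\le1/2$. The mean value theorem gives $x'\in[-8,-5]$ and $x_*\in[-4,-1]$ at which $|\eta'|\le1$. Write $\eta'=\delta-\tilde h_1+\tilde h_2$, with $\delta=u_1-u_2$ and $\tilde h_c(x)=\lambda_cu_ce^{u_cx}$.

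Suppose that $\delta>2$, so that $u_1>2$. Multiplying the inequality $\tilde h_1(x')\ge\tilde h_2(x')+\delta-1$ by $e^{u_1(x_*-x')}$ gives
\[
\tilde h_1(x_*)\ge\tilde h_2(x_*)+e^2(\delta-1)>\tilde h_2(x_*)+\delta+1 .
\]
This contradicts $|\eta'(x_*)|\le1$. The case $\delta<-2$ is symmetric. Thus $|\delta|\le2$ and $|\tilde h_1(x_*)-\tilde h_2(x_*)|\le3$, and we take $y_*=e^{x_*}$.

ii) We may pass to a subsequence along which $V_n\Ex(\theta_n)/\nu(1)$ has a finite limit $\ell$. Then i) applies, so we may also assume that $u_1/V_n$ and $u_2/V_n$ have a common limit $\mu\in[0,1]$. The function $g_n(z)=\eta(z/V_n)$ solves the linear differential equation
\[
\partial^2(\partial-u_1/V_n)(\partial-u_2/V_n)g_n=0 .
\]
Let $\bar g_n(z)=\bar\eta(z/V_n)$. By \eqref{eq:nu} and the substitution $y=e^{z/V_n}$, for every fixed $z_0>0$,
\begin{equation}\label{eq:local}
\limsup\Big\{\int_{-z_0}^0\psi(\bar g_n)+\int_0^{z_0}\phi(\bar g_n)\Big\}\le\ell .
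\end{equation}

The initial vectors $(g_n(0),g_n'(0),g_n''(0),g_n'''(0))$ are bounded. Otherwise, dividing $g_n$ by the norm of this vector would give, along a subsequence, local uniform convergence to a nonzero solution of $\partial^2(\partial-\mu)^2g=0$. Such a solution has isolated zeros. Then $|\bar g_n|\to\infty$ almost everywhere, which contradicts \eqref{eq:local} by Fatou's lemma.

Along a further subsequence, $g_n$ thus converges locally uniformly to a solution $g$ of $\partial^2(\partial-\mu)^2g=0$, and \eqref{eq:local} gives $\Phi(g)\le\ell$. If $\mu=0$ then $g$ is a polynomial. Finiteness of the first integral in $\Phi(g)$ forces $g=0$, and then the second integral is infinite. Hence $\mu>0$, and $g(z)$ is the sum of an affine function and $(\alpha_0+\alpha_1\mu z)e^{\mu z}$ for some $\alpha_0,\alpha_1$. Finiteness of the first integral forces the affine function to vanish. Therefore $\ell\ge\Phi(g)\ge\kappa/\mu\ge\kappa$.
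\end{proof}

\begin{lemma}\label{lem:upper}
Assume (A) and (B). Fix $0<\epsilon<1/100$ and let $V=(1-\epsilon)U$. There is a set of prior probability at least $\exp(-C\log^2n)$ such that, with high probability, for all $\theta$ in this set and in every stratum,
\[
K+H+R\le K^\circ+(1+\epsilon)\kappa\,\nu(1)/V .
\]
\end{lemma}

\begin{proof}
Choose $g(z)=(\alpha_0+\alpha_1z)e^z$ with $\Phi(g)<(1+\epsilon/2)\kappa$. This function is bounded on $(-\infty,0]$, and it is bounded above because $\Phi(g)<\infty$. Put $\Lambda=sn^{-\epsilon/4}$ and $\delta=-\alpha_1V/\Lambda$. Let $\theta_n$ have all regression coefficients other than the intercepts equal to zero, and
\[
u_1=V+\delta,\qquad u_2=V,\qquad\lambda_1=\Lambda-\alpha_0,\qquad\lambda_2=\Lambda,\qquad\pi_1\lambda_1u_1=\pi_2\lambda_2u_2 .
\]
Our set is the ball of radius $n^{-2}$ around $\theta_n$. All components of $\theta_n$ are $O(\log n)$ and the shapes exceed one, so the ball has the required prior probability. We bound the three terms in turn, using $e^V=n^{o(1)}$ throughout.

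\emph{The term $K$.} At $\theta_n$, uniformly for $-3\log n\le x\le\log2$,
\[
\eta(x)=\delta x+e^{Vx}\{\Lambda(1-e^{\delta x})+\alpha_0e^{\delta x}\}=g(Vx)+O(n^{o(1)}/\Lambda).
\]
For these $x$, the gradient of $\eta(x)$ with respect to $\theta$ is $O(\Lambda n^{o(1)})$ on the ball. Hence $|\eta(x)-g(Vx)|\le n^{-1/4}$ on the whole ball. In particular all its points are regular for large $n$.

The functions $\phi$ and $\psi$ are 1-Lipschitz, $\psi(\bar\eta)\le\psi(\eta)$, and $\phi(\bar\eta)\le\phi(\eta)+e^{-M}$. The times $y<n^{-3}$ contribute $O(sMn^{-3})$ to $\Ex$. Consequently
\[
\Ex\le\int_0^1\nu(y)\psi(g(V\log y))\,dy+\int_1^2\nu(y)\phi(g(V\log y))\,dy+O(sn^{-1/4}).
\]
By the substitution $y=e^{z/V}$, \eqref{eq:nu} and dominated convergence, the right side is $\{\Phi(g)+o(1)\}\nu(1)/V$. In view of Lemma \ref{lem:K} and \eqref{eq:sU}, it remains to show that $H$ and $R$ are $o(s/U)$.

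\emph{The term $H$.} We have $H\le\max_c\lambda_c2^{u_c}=\Lambda n^{o(1)}=o(s/U)$.

\emph{The term $R$.} On the ball, $h_c(y)\ge\Lambda(y/2)^V$ for $y\le2$. Integrating over the upper half of $I_t$ gives $\bar h_t\ge\Lambda(\tau_t/4)^V/2$. By \eqref{eq:gamma} and \eqref{eq:risk},
\[
R\le\bar R=\sum_{i:\,X_i\le2}\log(1+\chi X_i^{-V}),\qquad\chi=\frac{C4^V}{nm\Lambda},
\]
and $\bar R$ does not depend on $\theta$. Integration by parts gives
\[
E\bar R\le n\chi+nV\int_0^\infty\min(1,\chi e^{Vx})\,G(e^{-x})\,dx .
\]
Put $x'=(1+\epsilon/2)x_n$ and $c_1=c_0(1+\epsilon/4)/(1+\epsilon/2)$. By (A), $G(e^{-x})\lesssim\exp(-c_1x^\sigma)$ for $x\geq0$. For large $n$,
\[
\chi e^{Vx'}=n^{\epsilon/4+o(1)}(nsm)^{(1-\epsilon)(1+\epsilon/2)-1}\le1,\qquad\exp\{-c_1(x')^\sigma\}\le\rho_n^{1+\epsilon/4}.
\]
Moreover $Vx-c_1x^\sigma$ is increasing on $[0,x']$. Indeed, $\sigma\le2$ and $s\ge\sqrt n$ give
\[
\sigma c_1(x')^{\sigma-1}x_n\le(2+\epsilon)\log(1/\rho_n)\le(1+\epsilon)\log n<\tfrac32(1-\epsilon)\log n\le Vx_n .
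\]
The integrand is thus $O(\rho_n^{1+\epsilon/4})$ on $[0,x']$. The integral over $[x',\infty)$ is also $O(\rho_n^{1+\epsilon/4})$, because $\sigma\geq1$. Hence $E\bar R\lesssim1+n\rho_n^{1+\epsilon/4}\log n$, which is $o(s/U)$ by \eqref{eq:sU}. Markov's inequality completes the proof.
\end{proof}

\subsection{The rate of convergence}

\begin{theorem}\label{thm:main}
Assume (A) and (B), and recall that $\rho_n=\min(n,N)/(n\log^2n)$. Fix $y_0\in(0,2]$ and $\zeta>0$, and let $t=\lceil Ny_0\rceil$. With high probability, in every stratum,
\begin{equation}\label{eq:main}
\rho_n^{1+\zeta}\le S^*(t)-\widehat S(t)\le2\|F^*-\widehat F\|\le\rho_n^{1-\zeta}.
\end{equation}
If also $N\ge n^\beta$ for some $\beta>1/2$, then \eqref{eq:main} holds with $S^\dagger,F^\dagger$ in place of $\widehat S,\widehat F$, and
\begin{equation}\label{eq:mainpost}
P\big(\rho_n^{1+\zeta}\le S(t)-S^\dagger(t)\le2\|F-F^\dagger\|\le\rho_n^{1-\zeta}\ \big|\ \data\big)\to1
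\end{equation}
in probability. In this case the equal-tailed credible interval for $S(t)$ of any fixed level has coverage tending to zero.
\end{theorem}

\begin{proof}
Fix $0<\epsilon<1/\{100(1+A)\}$. Write $y(\vartheta)=e^{-\vartheta x_n}$, so that $y(\vartheta)^U=(nsm)^{-\vartheta}$. For fixed $\vartheta>0$ we have $y(\vartheta)=n^{-o(1)}$, which is much larger than the mesh. Let $n\widehat G(y)$ be the number of failure times $X_i\leq y$ in a given stratum. For fixed $C'>0$ and $0<\vartheta\le1.1$ we have $nG(C'y(\vartheta))\to\infty$. Assumption (A) and Chebyshev's inequality then give, with high probability,
\begin{equation}\label{eq:counts}
\widehat G(C'y(\vartheta))=\rho_n^{\vartheta^\sigma+o(1)}.
\end{equation}
We use \eqref{eq:counts} for three pairs $(C',\vartheta)$. We work on the event where these relations, condition \eqref{eq:risk}, and the conclusions of Lemmas \ref{lem:K} and \ref{lem:upper} all hold, and we take $n$ large.

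\emph{Step 1: both shapes are large.} By Lemmas \ref{lem:post}, \ref{lem:K} and \ref{lem:upper} and by \eqref{eq:sU}, the posterior gives probability at least $1-1/n$ to the set $\Theta_n$ on which
\begin{equation}\label{eq:good}
\sum_l(\Ex_l+H_l+R_l)\le\frac{1+2\epsilon}{1-\epsilon}\cdot\frac{\kappa\sum_l\nu_l(1)}U .
\end{equation}
Lemma \ref{lem:lower} concerns arbitrary sequences, so its conclusions hold uniformly over the nonrandom set on which $\sum_l\Ex_l$ obeys this bound. If $\max(u_1,u_2)\le(1-4\epsilon)U$, its second part gives
\[
\sum_l\Ex_l\ge\frac{1-o(1)}{1-4\epsilon}\cdot\frac{\kappa\sum_l\nu_l(1)}U .
\]
This contradicts \eqref{eq:good}, since $(1+2\epsilon)(1-4\epsilon)<1-\epsilon$. The first part of the lemma gives $|u_1-u_2|\le2$. On $\Theta_n$ we thus have $u_c-1\ge(1-5\epsilon)U$ for both causes, so that
\begin{equation}\label{eq:steep}
h_c(y)\le h_c(y')\,(y/y')^{(1-5\epsilon)U}\qquad(0<y\le y').
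\end{equation}
Now fix $\theta\in\Theta_n$ and a stratum, and let $y_*$ be as in Lemma \ref{lem:lower}. By \eqref{eq:good}, $H+R\lesssim s/U$.

\emph{Step 2: a lower bound for $B_t$.} We have $\min_ch_c(y_*)\le\min_c\lambda_c2^{u_c}\le H$. Hence $\max_ch_c(y_*)\le H+3e^4\le s$. For $y\le y(1+7\epsilon)$, inequality \eqref{eq:steep} gives
\[
h_0(y)\le\max_ch_c(y)\le s\,e^{4U}(nsm)^{-(1+7\epsilon)(1-5\epsilon)}\le\frac1{nm}.
\]
By \eqref{eq:gamma}, $\gamma_j\ge n/2$ for every cell contained in $(0,y(1+7\epsilon)]$. Therefore, by \eqref{eq:counts},
\begin{equation}\label{eq:Blow}
B_t\ge\tfrac12\,\widehat G\big(y(1+7\epsilon)/2\big)\ge\rho_n^{1+15\epsilon}.
\end{equation}

\emph{Step 3: an upper bound for $B$.} Let $y_1=y(1-\epsilon)$. We claim that
\begin{equation}\label{eq:claim}
\max_ch_c(y_1)>n^{-1-\epsilon}/m .
\end{equation}
Otherwise, as the $h_c$ are increasing, $\gamma_j\ge n^{1+\epsilon}/2$ for every cell contained in $(0,y_1]$. This would give
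\[
R\gtrsim n\widehat G(y_1/2)\log n\ge n\rho_n^{1-\epsilon/2}\log n .
\]
But $R\lesssim n\rho_nx_n\log n$ by \eqref{eq:sU}, and $x_n\lesssim\log(1/\rho_n)$. This contradiction proves \eqref{eq:claim}.

By \eqref{eq:steep}, \eqref{eq:claim} and the choice of $\epsilon$,
\[
\max_ch_c(y_*)\ge m^{-1}n^{-1-\epsilon-o(1)}(nsm)^{1-6\epsilon}\ge n^{1/2-(13+6A)\epsilon-o(1)}\to\infty .
\]
Since $|h_1(y_*)-h_2(y_*)|\le3e^4$, the ratio $h_1(y_*)/h_2(y_*)$ lies in $[1/2,2]$. Since $|u_1-u_2|\le2$, it follows that $h_1(y_1)/h_2(y_1)=n^{o(1)}$. So \eqref{eq:claim} holds for both causes, up to a factor $n^{o(1)}$. Applying \eqref{eq:steep} once more, for $y\ge y(1-3\epsilon)$ we get
\[
h_0(y)\ge\min_ch_c(y)\ge m^{-1}n^{-1-\epsilon-o(1)}(nsm)^{2\epsilon(1-5\epsilon)}\ge n^{-1+\epsilon}/m ,
\]
where we used $nsm\ge n^{3/2}$. Hence $\gamma_j\le n^{1-\epsilon}$ for every cell contained in $[y(1-3\epsilon),2]$, and
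\[
B\le\widehat G\big(2y(1-3\epsilon)\big)+n^{-\epsilon}\le\rho_n^{1-6\epsilon+o(1)}+n^{-\epsilon}.
\]
If $\rho_n\ge n^{-\epsilon}$, this is at most $\rho_n^{1-7\epsilon}$. If $\rho_n<n^{-\epsilon}$, we use instead $B\lesssim R/n\lesssim\rho_n\log^2n\le\rho_n^{1-\epsilon}$. In both cases
\begin{equation}\label{eq:Bup}
B\le\rho_n^{1-7\epsilon}.
\end{equation}

\emph{Step 4: conclusion.} Insert \eqref{eq:Blow} and \eqref{eq:Bup} in points iii) and ii) of Lemma \ref{lem:bias}, and note that $n\rho_n^{1+15\epsilon}\to\infty$. Uniformly on $\Theta_n$,
\[
\rho_n^{1+16\epsilon}\le S^\theta(t)-\widehat S(t)\le2\|F^\theta-\widehat F\|\le\rho_n^{1-8\epsilon}.
\]
Averaging over $\theta$ proves \eqref{eq:main}, because $\epsilon$ is arbitrarily small.

With censoring only at time $2$, $\widehat F$ is the empirical subdistribution function, so $E\|\widehat F-F^\dagger\|\lesssim n^{-1/2}$. If $N\ge n^\beta$ with $\beta>1/2$, then $n^{-1/2}=o(\rho_n^{1+16\epsilon})$ for small $\epsilon$. Together with point iv) of Lemma \ref{lem:bias}, this gives the statements about $F^\dagger$. By \eqref{eq:mainpost}, every fixed posterior quantile of $S(t)$ exceeds $S^\dagger(t)$ with high probability, which proves the last claim.
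\end{proof}

\begin{corollary}\label{cor:risk}
Consider the model without covariates, with $N=\lceil n^\beta\rceil$ for some $\beta\geq0$, with $1\le m\le n^A$, and with censoring at time $2$. Let $\mathcal R_n$ be the supremum of $E\|F^*-F^\dagger\|$ over all distributions with $P(X>2)\ge1/100$. If $k=1$, then $\mathcal R_n\asymp n^{-1/2}$ for every $\beta$. If $k=2$, then
\[
\mathcal R_n\asymp n^{-1/2}\quad(\beta\le\tfrac12),\qquad\mathcal R_n=n^{\beta-1+o(1)}\quad(\tfrac12<\beta<1),\qquad\mathcal R_n\ge(\log n)^{-2-o(1)}\quad(\beta\ge1).
\]
\end{corollary}

\begin{proof}
Uniformly over the class, \eqref{eq:risk} holds with $c_*=1/200$ outside an event of exponentially small probability, and $E\|\widehat F-F^\dagger\|\lesssim n^{-1/2}$. Theorem \ref{thm:upper} gives the upper bounds. The lower bound of order $n^{-1/2}$ holds for any estimator, since the problem contains that of estimating a binomial proportion. The other lower bounds follow from Theorem \ref{thm:main}, applied to the log-normal example of Remark \ref{rem:ex}.
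\end{proof}

\begin{remark}
Take any data generated under (A) and erase the causes. By Theorem \ref{thm:upper}, the model with $k=1$ estimates overall survival at rate $n^{-1/2}$ on every grid. It is the additional information on the causes that slows the estimation of this same function to a logarithmic rate when $N\ge n$.
\end{remark}

\section{Cumulative incidence regression with smooth hazards}\label{sec:smooth}

The example of Section \ref{sec:main} has a hazard that drops to zero. In the presence of a covariate, slow rates also occur for hazards that are analytic and positive on $(0,2]$. Fix a real number $J>2$ and consider three strata with $w=(1,\xi)$, $\xi\in\{0,1,J\}$. On $(0,2]$, let cause 2 have hazard $1$ in all strata. Let cause 1 have hazard $ye^{y-y^2}$ if $\xi=0$, and hazard $y$ if $\xi\in\{1,J\}$. The true log-odds are then
\[
\eta^\dagger(x)=x-e^{2x}+e^x\quad(\xi=0),\qquad\eta^\dagger(x)=x\quad(\xi=1,J).
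\]

\begin{lemma}\label{lem:prony}
If a sequence of functions of the form \eqref{eq:eta} converges in measure on $[0,\log2]$ to $x-e^{2x}+e^x$, then $(u_1,u_2,\lambda_1,\lambda_2)\to(2,1,1,1)$.
\end{lemma}

\begin{proof}
We use Prony's classical method. Every subsequence has a further subsequence that converges almost everywhere. For some $x_0\in(0,0.1)$ it then converges at the six points $x_0+i/10$, $i=0,\ldots,5$. The second differences along these points are
\[
z_i=-\alpha_1\chi_1^i+\alpha_2\chi_2^i\quad(i=0,\ldots,3),\qquad\chi_c=e^{u_c/10},\quad\alpha_c=\lambda_ce^{u_cx_0}(\chi_c-1)^2>0 .
\]
They satisfy $z_{i+2}=(\chi_1+\chi_2)z_{i+1}-\chi_1\chi_2z_i$ for $i=0,1$. This is a linear system for $\chi_1+\chi_2$ and $\chi_1\chi_2$. Up to sign its determinant is $z_1^2-z_0z_2=\alpha_1\alpha_2(\chi_1-\chi_2)^2$, which converges to its nonzero value for the limit function. Thus the unordered pair $\{\chi_1,\chi_2\}$ converges to $\{e^{0.2},e^{0.1}\}$. The equations for $z_0$ and $z_1$ then give convergence of the coefficients, and the signs of these coefficients force $\chi_1\to e^{0.2}$.
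\end{proof}

\begin{theorem}\label{thm:smooth}
For the design and hazards above, let $m\geq1$ be fixed and $N\ge n^2$. Fix $y_0\in(0,2]$ and let $t=\lceil Ny_0\rceil$. With high probability, in the stratum $\xi=J$,
\[
S^*(t)-S^\dagger(t)\asymp\|F^*-F^\dagger\|\asymp n^{-2/(J+2)}.
\]
\end{theorem}

\begin{proof}
In this proof let $\rho=n^{-2/(J+2)}$. Then $\rho^{-J/2}=n\rho$ and $\sqrt n\log^3n=o(n\rho)$. The true subdensities are Lipschitz and $N\ge n^2$, so $\nu_c=n_lf_c^\dagger+O(1)$. The convex function $\ell_y(z)=f_1^\dagger(y)\phi(-z)+f_2^\dagger(y)\phi(z)$ has its minimum at $\eta^\dagger(\log y)$. Up to a term free of $\theta$ we thus have $\bar K=n_l\mathcal D+O(M)$, where
\[
\mathcal D=\int_0^2\big\{\ell_y(\bar\eta(\log y))-\ell_y(\eta^\dagger(\log y))\big\}\,dy .
\]
Since $\ell_y''=\{f_1^\dagger(y)+f_2^\dagger(y)\}\phi''$, for large $n$,
\begin{equation}\label{eq:D}
\int_0^{\log2}\min\{1,(\eta-\eta^\dagger)^2\}\,dx\lesssim\mathcal D\lesssim\int_{-\infty}^{\log2}(\bar\eta-\eta^\dagger)^2e^x\,dx .
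\end{equation}

Consider the point $u_1=2$, $u_2=1$, $b_1=(-\log2,0)$, $v_1=v_2=(0,\frac12\log\rho)$. At this point $\eta(x)=x+\rho^{\xi/2}(e^x-e^{2x})$. The parameters within distance $1/n$ of it that satisfy $u_2\le1$ are regular, and they have prior probability at least $\exp(-C\log^2n)$. For these parameters, in all three strata, $|\eta(x)-\eta^\dagger(x)|\lesssim\sqrt\rho\,(1+|x|)$ for $x\leq\log 2$. Truncation does not increase this difference for $x\ge-M/2$, and smaller $x$ contribute $O(M^2e^{-M/2})$ to the right side of \eqref{eq:D}. Hence $\mathcal D\lesssim\rho$. Also $H\lesssim1$ and $h_0\ge f_2\gtrsim\rho^{J/2}$ on $(0,2]$, so that $R\lesssim\max_{j\le 2N}\gamma_j\lesssim n\rho$.

Lemmas \ref{lem:post} and \ref{lem:K} now show that, with high probability, the posterior gives probability at least $1-1/n$ to a set on which
\begin{equation}\label{eq:good2}
\mathcal D\lesssim\rho\quad\text{and}\quad R\lesssim n\rho\quad\text{in all three strata.}
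\end{equation}
We examine the strata in turn on this set, writing $\lambda_c(\xi)$ for the scale parameters.

For $\xi=0$, \eqref{eq:D} and Lemma \ref{lem:prony} show that $(u_1,u_2,\lambda_1(0),\lambda_2(0))\to(2,1,1,1)$ uniformly.

For $\xi=1$, the difference $\eta-\eta^\dagger$ is a linear combination of $1$, $x$, $e^{u_1x}$ and $e^{u_2x}$, whose last two coefficients are $-\lambda_1(1)$ and $\lambda_2(1)$. These four functions are linearly independent for $(u_1,u_2)$ in a compact neighbourhood of $(2,1)$. By compactness, $\int_0^{\log2}\min(1,g^2)\gtrsim1$ for every combination $g$ whose coefficient vector has norm one. Since $\min(1,z^2g^2)\ge\min(1,z^2)\min(1,g^2)$, relations \eqref{eq:D} and \eqref{eq:good2} give $\lambda_c(1)\lesssim\sqrt\rho$.

For $\xi=J$, the log-linear form of the scales gives $\lambda_c(J)=\lambda_c(0)^{1-J}\lambda_c(1)^J\lesssim\rho^{J/2}$. Hence $h_0\lesssim\rho^{J/2}$ on $[y_0/4,2]$. By \eqref{eq:gamma}, $\gamma_j\gtrsim n\rho$ for all cells meeting $[y_0/2,y_0]$. With high probability these cells contain a number of failures of order $n$. Therefore
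\[
\rho\lesssim B_t\le B\lesssim R/n\lesssim\rho .
\]
The result follows from Lemma \ref{lem:bias}, since $E\|\widehat F-F^\dagger\|\lesssim n^{-1/2}=o(\rho)$.
\end{proof}

\section{Concluding remarks}

For the multinomial-Weibull subdistribution beta-Stacy model with two causes, we have found the exponent of the worst-case risk on every polynomial grid. The rate $n^{-1/2}$ is guaranteed up to $N\asymp\sqrt n$. Beyond this point the exponent deteriorates linearly in $\log N/\log n$, and from $N=n$ onwards no polynomial rate can be guaranteed. Increasing the reinforcement parameter polynomially does not change these conclusions.

The loss is due to the precision weights rather than to the subdistribution beta-Stacy process itself. As for mixtures of Dirichlet processes \citep{FD}, bounding the precision is a remedy. Suppose that $\omega_t$ is replaced by $\min(\omega_t,\bar\omega)$, which leaves the prior mean unchanged. Then $\gamma_t\le\bar\omega$, and $a$ is replaced by some $a_t\le a$. The proofs of points ii) and iv) of Lemma \ref{lem:bias} are unaffected. Under \eqref{eq:risk} they give $\|F^*-\widehat F\|\lesssim(1+\bar\omega)/n$, for every grid and any fixed number of causes. The bound on $\omega_t$ is needed only within the follow-up period, so the original weights can be kept for extrapolation.

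Our results are asymptotic and do not measure the size of the effect in the melanoma data. Two questions also remain open. First, we have determined the logarithmic rate for the distributions in (A), but we have not shown that it is the slowest possible among all distributions with bounded hazards. Second, our lower bounds use the Weibull form of \eqref{eq:eta}. Lemmas \ref{lem:post} and \ref{lem:bias} do not, and they may help to identify the centering families for which the original weights are safe on every grid.

\end{document}
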